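\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\xn}{x^{\mathrm{nom}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\elp}{\eps_{\mathrm{LP}}}
\newcommand{\lz}{\underline{z}}
\newcommand{\uz}{\overline{z}}
\newcommand{\lpo}{\textsc{LP-all}}

\title{A Uniformly Bounded Convex Relaxation Barrier\\ Can Be Bypassed for $\ell_p$ Perturbations, $1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Even the optimal layer-wise convex relaxation of a neural network certifies only a fraction of its true robust radius. We ask whether a gap of bounded size obstructs efficient verification. For $\ell_p$ perturbations with $1<p<\infty$, it does not. Suppose that the relaxation is within a factor $K$ of the true radius at every point of the largest robust ball around an input. Then a $1-\delta$ fraction of that ball's radius can be certified with $(2N)^{O(K^s/\delta^{s-1})}$ calls to the relaxation, where $N$ is the number of pre-activations and $s=\max(2,p)$. The exponent is independent of the input dimension, the depth, the weights and the activations. For rational networks of ReLUs and two-input max units this gives a polynomial-time approximation scheme, and under the Exponential Time Hypothesis its exponent has the optimal order in both $K$ and $\delta$. For $\ell_\infty$ perturbations, on the same class and under the same promise, any improvement on the factor $K$ is NP-hard. An approximation scheme exists for $\ell_\infty$ when the row space of the first layer is well spread.
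\end{abstract}

\section{Introduction}

Let $\A\subset\R^d$ be the set of inputs on which a neural network prefers some wrong class to a given correct one. Robustness verification asks for lower bounds on the \emph{minimum adversarial distortion}
\begin{equation}
 \eps^*(x)=\inf_{y\in\A}\|y-x\|_p .
\end{equation}
Salman et al.~\cite{salman} showed that a large family of verifiers is dominated by a single convex relaxation, \lpo{}. Write $\elp(x)$ for the radius it certifies. On normally and adversarially trained MNIST networks, with $p=\infty$, they found that attacks need a distortion $1.5$ to $5$ times larger than $\elp$. They called this gap the convex relaxation barrier and asked how to bypass it.

Their measurement also says that the relaxation was \emph{within} a factor $5$ of the truth. We study what a bound of this kind implies. Call a network \emph{$K$-tight at $\xn$} if
\begin{equation}\label{eq:tight}
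 \eps^*(x)\le K\,\elp(x)\qquad\text{whenever }\|x-\xn\|_p<\eps^*(\xn).
\end{equation}
Must an efficient verifier lose the factor $K$ on such networks?

Our \textbf{first main contribution} is that it need not, for $1<p<\infty$. We give a search procedure that turns the factor $K$ into $1/(1-\delta)$, using
\[
 (2N)^{O(K^s/\delta^{s-1})}\ \text{calls to \lpo{}},\qquad s=\max(2,p),
\]
on any network with $N$ pre-activations. Implied constants in exponents depend only on $p$. The procedure is sound, and stops within this bound, whether or not \eqref{eq:tight} holds. When it fails to certify a ball, it returns a point in the ball at which the relaxation certifies only a much smaller one. For rational networks of ReLUs and two-input max units it runs in polynomial time when $K$ and $\delta$ are fixed.

Two observations give the result. A certificate for a small ball says something about the \emph{whole} input space: it confines all adversarial examples to $2N$ convex sets that avoid the ball. And if such a ball is centred at the point of a convex set nearest to $\xn$, then uniform convexity of the norm pushes each remaining piece a definite distance outward.

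Our \textbf{second main contribution} is a set of matching limits, for networks with max units. (i) Under the Exponential Time Hypothesis (ETH), the order $K^s/\delta^{s-1}$ of the exponent is optimal. (ii) For $p=\infty$ it is NP-hard to guarantee any factor better than $K$, so there the barrier binds every polynomial-time verifier unless P${}={}$NP. (iii) In general it is not enough to assume \eqref{eq:tight} at $\xn$ alone. We also give two ways around these limits. A well-spread first layer restores the approximation scheme for $p=\infty$, and one point does suffice when the correctly classified region is convex.

\section{Preliminaries and Related Work}

\paragraph{Exact verifiers and hardness.}
Exact verification of ReLU networks is NP-hard \cite{katz}, as is approximating the minimum $\ell_1$ distortion \cite{weng}. Random parameter noise does not remove the difficulty \cite{solt}. Complete verifiers split the input set or branch on neuron signs \cite{bunel,beta}. GeoCert \cite{geocert} and fast geometric projections \cite{fgp} explore linear regions outward from $\xn$. Our search also works outward by projections, but each step removes everything that one relaxation certificate covers. Subdividing the complement of a solved region is a standard step in multiparametric programming \cite{bemporad}, and certificates have been reused for other inputs in \cite{shared}.

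\paragraph{Relaxed verifiers and the barrier.}
The framework of \cite{salman} includes interval bounds \cite{gowal} and the greedy linear relaxations of \cite{wong,weng,crown}. Multi-neuron constraints \cite{krelu,prima}, tightened single-neuron constraints \cite{tjand} and semidefinite programs \cite{sdp} can be tighter, although layer-wise multi-neuron relaxations remain incomplete \cite{mao}. We know of no earlier verifier for general deep networks whose running time is bounded in terms of the size of the barrier.

\paragraph{Dimension-free search.}
Our progress measure is the one behind the perceptron bound \cite{novikoff}, core-sets \cite{bc} and the dentability index of uniformly convex spaces \cite{lancien}. Exponents of the form $1/\eta^2$ also occur in additive approximation schemes that enumerate a net for a fixed list of bounded linear functions \cite{barman,bh}. Applying such a net to a deep network requires control of its Lipschitz constant. We assume none, and our linear functions change with every call to the relaxation.

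\section{Convex Covers from the Primal and Dual Views}

\paragraph{Problem setting.}
A network maps $x^{(0)}=x\in\R^d$ to a vector of margins $z^{(L)}$ through
\[
 z^{(l)}=W^{(l)}x^{(l)}+b^{(l)}\quad(0\le l\le L),\qquad x^{(l+1)}=\sigma^{(l)}(z^{(l)})\quad(0\le l<L).
\]
The maps $\sigma^{(l)}$ need only be bounded on bounded sets. Let $N$ be the total number of coordinates of $z^{(0)},\dots,z^{(L)}$. The set $\A$ consists of the inputs with a negative margin, so ties go to the correct class. We write $\|\cdot\|$ for the $\ell_p$ norm and $B(x,r)$ for its closed ball.

Statements about running time concern \emph{max networks}. These have rational weights and biases, and each unit outputs the maximum of its own two pre-activations. A ReLU is a unit whose second pre-activation is $0$. In such statements $p$ is a fixed rational number or $\infty$, all data are rational, and $n$ is the bit length of the input.

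\paragraph{Certificates.}
Given bounds $\lz^{(l)}\le\uz^{(l)}$ for $l<L$, let $H_l$ be the closed convex hull of the graph of $\sigma^{(l)}$ over the box $[\lz^{(l)},\uz^{(l)}]$. For a ReLU layer, $H_l$ is a product of triangles or segments. Define
\[
 R_l=\bigl\{(x^{(i)},z^{(i)})_{i\le l}:\ z^{(i)}=W^{(i)}x^{(i)}+b^{(i)}\ (i\le l),\ \ (z^{(i)},x^{(i+1)})\in H_i\ (i<l)\bigr\}.
\]
This is the usual relaxation with the input constraint left out. Put $\lz^{(L)}=0$ and $\uz^{(L)}=+\infty$.

\begin{definition}
The bounds form a \emph{certificate} for $B(x,r)$ if, for every $l\le L$, each point of $R_l$ with $x^{(0)}\in B(x,r)$ satisfies $\lz^{(l)}\le z^{(l)}\le\uz^{(l)}$.
\end{definition}

Interval bounds and the greedy verifiers produce certificates when they succeed, since their relaxations contain $H_l$. \lpo{} takes the tightest bounds allowed at each hidden layer in turn. By induction, its bounds lie inside those of any certificate, so it succeeds exactly when a certificate exists. We let $\elp(x)$ be the supremum of the radii for which one exists, or $0$ if there is none. A certificate remains valid for smaller radii, so failure at radius $r$ implies $\elp(x)\le r$.

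\paragraph{The primal view.}
Every adversarial example, however distant, violates some bound of a certificate. Sorting the examples by the first bound they violate gives the following.

\begin{lemma}[Convex cover]\label{lem:cover}
A certificate for $B(x,r)$ yields at most $2N$ closed convex sets $D_i\subset\R^d$ whose union contains $\A$. Each $D_i$ is at distance at least $r$ from $x$ and is invariant under translation by $\ker W^{(0)}$.
\end{lemma}

\paragraph{The dual view.}
A dual solution for a lower bound $\lz^{(l)}_j$ supplies an inequality $z^{(l)}_j\ge a^\top x^{(0)}+a_0$ on $R_l$, with $\lz^{(l)}_j\le a^\top x+a_0-r\|a\|_q$ and $1/p+1/q=1$. An input $y$ that violates this bound first therefore satisfies $a^\top(x-y)>r\|a\|_q$. So half-spaces can be used in place of the $D_i$, and a greedy verifier computes them as a by-product of its backward passes.

\section{Bypassing the Barrier}

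Until stated otherwise, $1<p<\infty$. Put $s=\max(2,p)$ and $c_p=2^{1-s}\min(1,p-1)$. The proofs for this section are in Appendices~\ref{app:search} and~\ref{app:bits}.

\paragraph{The search.}
Fix $\eps>0$, $K\ge1$ and $0<\delta<1$. Keep a list of closed convex \emph{cells}, initially just $\R^d$. While the list is nonempty, remove a cell $Q$ and do the following.
\begin{enumerate}
\item If $Q$ is empty, discard it. Otherwise let $m$ be its point nearest to $\xn$, and let $t=\|m-\xn\|$. If $t>(1-\delta)\eps$, discard $Q$.
\item If $Q$ was not discarded, run \lpo{} on $B(m,(\eps-t)/K)$. If it fails, stop and return $m$.
\item If it succeeds, add the cells $Q\cap D_i$ to the list, with $D_i$ from Lemma~\ref{lem:cover}.
\end{enumerate}

\begin{theorem}[Certify or expose the barrier]\label{thm:main}
Let $T=2K^s/(c_p\delta^{s-1})$. On every network the search makes at most $(2N)^{T+1}$ calls to \lpo{}, and it either
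\begin{enumerate}
\item[(a)] empties the list, which proves $\eps^*(\xn)\ge(1-\delta)\eps$; or
\item[(b)] returns a point $x$ with $\|x-\xn\|<\eps$ and $\elp(x)\le(\eps-\|x-\xn\|)/K$.
\end{enumerate}
For max networks, a proof as in (a) or a point as in (b) can be computed in time $n^{O(T)}$.
\end{theorem}

If $\eps<\eps^*(\xn)$, a point as in (b) violates \eqref{eq:tight}. This leads to our main result.

\begin{theorem}[Approximation scheme]\label{thm:ptas}
If a network is $K$-tight at $\xn$, the search ends in (a) for every $\eps<\eps^*(\xn)$. For fixed $K$ and $\delta$ there is an algorithm that, given a $K$-tight max network with $0<\eps^*(\xn)<\infty$, certifies a radius of at least $(1-\delta)\eps^*(\xn)$ in time $O(n^{CK^s/\delta^{s-1}})$. The constant $C$ depends only on $p$.
\end{theorem}

Branching on neuron signs, with triangle bounds, has no such guarantee. Take $p=2$, $\xn=0$ and the margin $f=1-x_0-\frac4k\sum_{i=1}^k|x_i|$, with two ReLUs per coordinate. Interval bounds give $\elp\ge f/9$, and raising $x_0$ gives $\eps^*\le f$ wherever $f\ge0$. So the network is $9$-tight, and $\eps^*(0)=(1+16/k)^{-1/2}$ tends to $1$. At radius $1/2$, however, the triangles allow the input $0$ together with the value $|x_i|=1/2$ for every unsplit coordinate. Each leaf needs at least $k/2$ splits, so there are at least $2^{k/2}$ leaves.

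\paragraph{Small balls suffice.}
The same search can be run with a constant radius on any convex input set.

\begin{theorem}\label{thm:small}
Let $S\subset B(\xn,\eps)$ be closed and convex, and let $\rho>0$. With at most $(2N)^{1+(\eps/\rho)^s/c_p}$ calls to \lpo{}, one can either prove $S\cap\A=\emptyset$ or find $x\in S$ such that \lpo{} fails on $B(x,\rho)$.
\end{theorem}

Covering $B(\xn,\eps)$ by balls of radius $\rho$ takes at least $(\eps/\rho)^d$ of them. Theorem~\ref{thm:small} has no $d$ in the exponent. It also bears on training methods such as SABR \cite{sabr}, which certify a small region chosen by an attack inside the large one. For $1<p<\infty$ and a fixed ratio of radii, polynomially many calls either find an uncertified small ball or verify the large one.

\paragraph{When one point is enough.}
If the correctly classified region is convex, for instance because all margins are concave, only the gap at $\xn$ matters.

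\begin{corollary}\label{cor:convex}
Suppose that $\R^d\setminus\A$ is convex and that \lpo{} certifies $B(\xn,\eps/K)$. Then each call in Theorem~\ref{thm:main} can be replaced by one evaluation of the network. The search either proves $\eps^*(\xn)\ge(1-\delta)\eps$ or finds an adversarial example at distance $\eps$.
\end{corollary}

\paragraph{The $\ell_\infty$ norm.}
The cube is not uniformly convex, but the first layer can compensate. For $W^{(0)}\ne0$ define
\[
 \Delta=\max\bigl\{\sqrt d\,\|a\|_2/\|a\|_1:\ a\ne0\text{ in the row space of }W^{(0)}\bigr\}.
\]
For example, if $W^{(0)}$ is a Gaussian matrix with at most $d/2$ rows, then $\Delta$ is at most an absolute constant with high probability \cite{kashin}. The later layers are arbitrary.

\begin{theorem}\label{thm:inf}
For $p=\infty$, a variant of the search satisfies Theorem~\ref{thm:main} with $T=2\Delta^2K^2/\delta^2$. Theorem~\ref{thm:ptas} then holds with exponent $O(\Delta^2K^2/\delta^2)$.
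\end{theorem}

\section{Optimality}

We use ETH in the form that, for some $\lambda>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\lambda\nu})$ \cite{eth}. The following bounds apply to all algorithms, whether or not they use relaxations.

\begin{theorem}\label{thm:lower}
Consider max networks with one margin, and $\xn=0$.
\begin{enumerate}
\item[(i)] Let $1<p<\infty$ and assume ETH. There is $\alpha=\alpha(p)>0$ with the following property. Fix rationals $K\ge2$ and $0<\delta\le1/4$ such that $E:=K^s/\delta^{s-1}\ge16^s$. No algorithm running in time $O(n^{\alpha E})$ outputs a number in $[(1-\delta)\eps^*(0),\eps^*(0)]$ on all $K$-tight networks.
\item[(ii)] Let $p=\infty$ and fix a rational $K>1$. Among $K$-tight networks with $\elp(0)\ge1$, it is NP-hard to distinguish $\eps^*(0)=1$ from $\eps^*(0)=K$.
\item[(iii)] Let $1<p<\infty$ and fix rationals $K>1+\eta>1$. Among networks with $1\le\elp(0)\le\eps^*(0)\le K$, it is NP-hard to distinguish $\eps^*(0)\le1+\eta$ from $\eps^*(0)=K$.
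\end{enumerate}
In (i) and (ii), the hard networks satisfy $\eps^*\le K\elp$ on all of $\R^d$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. There we also obtain (i) and (ii) with ReLUs alone, provided \eqref{eq:tight} is weakened to $\eps^*\le K\elp+\eta$ for an arbitrarily small fixed $\eta>0$. Under that weaker promise the search still ends in (a) for every $\eps<\eps^*(\xn)-\eta$.

\section{Conclusions and Discussions}

For $1<p<\infty$ and under ETH, the size $K$ of the barrier determines the order of the exponent needed to verify max networks to accuracy $\delta$. A barrier that stays bounded throughout the robust ball can be bypassed in polynomial time. For $p=\infty$ and an unrestricted first layer it cannot, unless P${}={}$NP.

This self-improvement is not a property of verifiers in general. Take $p=2$ and the margin $1-\|Mx\|_1$. A semidefinite program bounds its Lipschitz constant $\|M\|_{2\to1}$ within a factor $\sqrt{\pi/2}$ \cite{nesterov}, and so certifies radius $(\eps^*(0)-\|x\|)/\sqrt{\pi/2}$ at each $x$ in the robust ball. An analogue of Theorem~\ref{thm:main} for that verifier would approximate $\|M\|_{2\to1}$ arbitrarily well, which is NP-hard \cite{brs}. What the LP framework adds is the convex cover of Lemma~\ref{lem:cover}.

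The worst-case exponent is large even for $K=2$, and we have not run the search on trained networks. The measurements of \cite{salman} were taken at test points and for $p=\infty$, so they do not establish \eqref{eq:tight}. Our results suggest measuring the gap throughout the robust ball.

\appendix

\section{Analysis of the search}\label{app:search}

Throughout the appendices we translate so that $\xn=0$.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For each lower bound, project the convex set $R_l\cap\{z^{(l)}_j<\lz^{(l)}_j\}$ onto $x^{(0)}$ and take the closure. Do the same for each finite upper bound, using $\{z^{(l)}_j>\uz^{(l)}_j\}$. This gives at most $2N$ closed convex sets. By the definition of a certificate, each projection misses $B(x,r)$, so its closure is at distance at least $r$ from $x$. The constraints involve $x^{(0)}$ only through $W^{(0)}x^{(0)}$, which gives the invariance.

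Now run the network on $y\in\A$. Some bound is violated, because a margin is negative. Let $l$ be the first layer with a violation. For $i<l$, the pair $(z^{(i)},x^{(i+1)})$ lies on the graph of $\sigma^{(i)}$ over its box, hence in $H_i$. The execution up to layer $l$ is thus a point of $R_l$ that violates a bound of layer $l$, and $y$ lies in the corresponding set.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Let $1<p<\infty$, and let $m$ be the point of least norm in a nonempty closed convex set $Q$. Then every $y\in Q$ satisfies $\|y\|^s\ge\|m\|^s+c_p\|y-m\|^s$.
\end{lemma}

\begin{proof}
For all $u,v\in\R^d$,
\[
 \tfrac12\bigl(\|u+v\|^s+\|u-v\|^s\bigr)\ge\|u\|^s+\min(1,p-1)\|v\|^s .
\]
This is Clarkson's inequality \cite{clarkson} for $p\ge2$, and the optimal $2$-uniform convexity inequality \cite{bcl} for $p\le2$. Take $u=(y+m)/2$ and $v=(y-m)/2$. Since $u\in Q$, we have $\|u\|\ge\|m\|$, and the claim follows.
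\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except for the running time]
The cells on the list, together with the discarded cells, always cover $\A$. A discarded cell misses $B(0,(1-\delta)\eps)$. So an empty list proves (a). A failed call gives (b).

The cells form a tree in which each node has at most $2N$ children. Call a cell \emph{active} if \lpo{} is run for it, and put $g=1-t/\eps\in[\delta,1]$ for such a cell. Suppose that an active cell with values $m,t,g$ has an active child with values $m',t',g'$. Then $m'$ lies in the parent and $\|m'-m\|\ge\eps g/K$. Lemma~\ref{lem:progress} gives
\[
 c_p(g/K)^s\le(t'/\eps)^s-(t/\eps)^s\le s(g-g').
\]
By convexity of $g\mapsto g^{1-s}$, and since $s\ge2$,
\[
 (g')^{1-s}\ge g^{1-s}+(s-1)g^{-s}(g-g')\ge g^{1-s}+\frac{c_p}{2K^s}.
\]
Active cells have $1\le g^{1-s}\le\delta^{1-s}$, so their depth is at most $T$. There are at most $\sum_{j\le T}(2N)^j\le(2N)^{T+1}$ of them.
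\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
We show that outcome (b) implies $\eps^*(0)\le\eps$. This is clear if $\|x\|\ge\eps^*(0)$. Otherwise \eqref{eq:tight} gives
\[
 \eps^*(0)\le\|x\|+\eps^*(x)\le\|x\|+K\elp(x)\le\eps .
\]

For a max network, the closure of $\A$ is a finite union of rational polyhedra, each described with polynomially many bits. Hence $2^{-\beta}\le\eps^*(0)\le2^\beta$ for an explicit polynomial $\beta=\beta(n)$. Apply Theorem~\ref{thm:main} with accuracy $\delta/2$ to $\eps_j=(1-\delta/2)^j2^\beta$, for $j=0,1,\dots$, and stop at the first outcome (a). It occurs once $\eps_j<\eps^*(0)$, if not earlier, so there are $O(\beta/\delta)$ runs. At the stopping index, $\eps^*(0)\le\eps_j/(1-\delta/2)$. The certified radius is therefore
\[
 (1-\delta/2)\eps_j\ge(1-\delta/2)^2\eps^*(0)\ge(1-\delta)\eps^*(0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
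Start from the cell $S$, discard only empty cells, and use radius $\rho$ in every call. The cells cover $S\cap\A$. From a parent to a nonempty child, $\|m\|^s$ grows by at least $c_p\rho^s$, and it never exceeds $\eps^s$. So nonempty cells have depth at most $(\eps/\rho)^s/c_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Let the $D_i$ come from the certificate for $B(0,\eps/K)$. They serve as the cover when $m=0$. For $m\ne0$, put $y=\eps m/t$ and $\theta=1-t/\eps$, so that $m=(1-\theta)y$. If $y\in\A$, return $y$.

Otherwise, write any $w\in\A$ as $w=(1-\theta)y+\theta w'$. Convexity of $\R^d\setminus\A$ forces $w'\in\A$. The sets $m+\theta D_i$ therefore cover $\A$. They are at distance at least $\theta\eps/K=(\eps-t)/K$ from $m$, which is all that the analysis of the search uses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}, except for the running time]
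Start from the cube $B(0,(1-\delta)\eps)$ and discard only empty cells. Take $m$ of least \emph{Euclidean} norm, and call \lpo{} on the cube $B(m,\rho)$ with $\rho=\delta\eps/K$. A failure gives (b), because $\rho\le(\eps-\|m\|_\infty)/K$. An empty list gives (a).

Let $y\in D_i$ and $v=y-m$. By invariance, $\|v+w\|_\infty\ge\rho$ for all $w\in\ker W^{(0)}$. By linear programming duality, some $a$ in the row space of $W^{(0)}$ has $\|a\|_1=1$ and $a^\top v\ge\rho$. Hence $\|v\|_2\ge\rho/\|a\|_2\ge\rho\sqrt d/\Delta$. Lemma~\ref{lem:progress} for the Euclidean norm shows that $\|m\|_2^2$ grows by at least $\rho^2d/(2\Delta^2)$ per level. It never exceeds $\eps^2d$, so the depth is at most $2\Delta^2K^2/\delta^2$. The proof of Theorem~\ref{thm:ptas} applies unchanged.
\end{proof}

\section{Running time for max networks}\label{app:bits}

The exact bounds of \lpo{} can be irrational or very long, so we replace it by a rounded version. Call a set \emph{explicit} if it is given as a projection of a rational polyhedron. By the ellipsoid method \cite{gls}, one can test an explicit set for emptiness in polynomial time. If it is nonempty, one can also find a point of it whose distance to a given rational point is optimal up to $\gamma$, in time polynomial in the data and $\log(1/\gamma)$.

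\begin{lemma}\label{lem:rounded}
There is a polynomial-time algorithm that takes a max network, a point $x$ and a radius $r>0$, and either fails or returns at most $2N$ explicit sets covering $\A$. Each set is invariant under $\ker W^{(0)}$ and at distance at least $r/4$ from $x$. The algorithm fails only if \lpo{} fails on $B(x,r)$.
\end{lemma}

\begin{proof}
\emph{Step 1: allowing a small error in the margin.}
Let $\A_\theta$ be the set of inputs with a margin at most $-\theta$. Each $y\in\A$ lies in a closed linear region $P$ on which some margin is an affine function $\phi$ with $\phi(y)<0$. Both $P$ and $\phi$ have polynomial bit length. So there is a polynomial $\beta=\beta(n)$, independent of $y$, with two properties. First, $\inf_P\phi\le-2^{-\beta}$. Second, for $0<\theta\le2^{-\beta}$, Hoffman's error bound \cite{hoffman} places a point of $P\cap\{\phi\le-\theta\}$ within $\ell_\infty$ distance $2^\beta\theta$ of $y$. Here we use that $y$ violates this feasible system by at most $\theta$, and that Cramer's rule bounds the Hoffman constant.

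Fix $\theta=2^{-\beta}\min(1,r/(4d))$. It is enough to cover $\A_\theta$ by sets at distance at least $r/2$ from $x$, and then to add the cube of radius $r/(4d)$ to each.

\emph{Step 2: the algorithm.}
Let $\Lambda\ge1$ bound the $\ell_1$ norms of the rows of all weight matrices, and put $\gamma=\theta/(2(7\Lambda)^L)$. Say that an explicit set \emph{passes} if its distance from $x$, computed to within $r/8$, exceeds $3r/4$. The empty set passes. A set that passes is at distance at least $r/2$ from $x$, and one that does not pass meets $B(x,r)$.

We choose rational bounds layer by layer, and write $R'_l$ for the resulting relaxations. They are rational polyhedra, since the hull of the graph of $\max$ over a rectangle is spanned by at most six rational points.

For coordinate $j$ of a layer $l<L$, let $D(t)$ be the projection of $R'_l\cap\{z^{(l)}_j\le t\}$ onto the input. For sufficiently negative $t$ of polynomial bit length, $D(t)$ misses $B(x,r)$ and passes. It does not pass when $t$ is at least the true value of $z^{(l)}_j$ at $x$. Indeed, the sets chosen for earlier layers miss $x$, so the execution at $x$ lies in $R'_l$. Bisection finds a multiple $t$ of $\gamma$ such that $D(t)$ passes and $D(t+\gamma)$ does not. Take $t$ as the lower bound and record $D(t)$. Treat upper bounds symmetrically.

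Finally, for each margin record the projection of $R'_L\cap\{z^{(L)}_j\le-\theta\}$, and fail if it does not pass. The recorded sets cover $\A_\theta$ and are invariant, as in Lemma~\ref{lem:cover}.

\emph{Step 3: comparison with \lpo{}.}
Let $R_l$, $\lz$ and $\uz$ refer to exact \lpo{} on $B(x,r)$. Put $e_0=\gamma$ and $e_{l+1}=6\Lambda e_l+\gamma$, so that $e_L\le(7\Lambda)^L\gamma<\theta$. We claim:
\begin{quote}
For each point of $R'_l$ with input in $B(x,r)$, there is a point of $R_l$ with the same input whose $z^{(l)}$ differs by at most $e_l-\gamma$ in each coordinate.
\end{quote}
This is trivial for $l=0$. Assume it for some $l<L$. Since $D(t+\gamma)$ meets $B(x,r)$, each rounded lower bound of layer $l$ is at least $\lz^{(l)}_j-e_l$. Likewise each rounded upper bound is at most $\uz^{(l)}_j+e_l$.

Take a point of $R'_{l+1}$ with input in $B(x,r)$, and match its first $l$ layers as in the claim. Consider one unit, with pre-activations $z'\in\R^2$, output $h'$ and matched pre-activations $z$. The point $z$ lies in the exact rectangle. We can write $(z',h')=\mathbb E(Z',\max Z')$ for a random point $Z'$ of the rounded rectangle. Clip $Z'$ to the exact rectangle. This moves each coordinate by at most $e_l$, and leaves its mean within $2e_l$ of the corresponding coordinate of $z$. Next contract each coordinate toward one endpoint of its exact interval until the mean is $z$. All movement in a coordinate has the same sign, so its expected size is at most $2e_l$.

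The resulting random point $Z$ gives $h=\mathbb E\max Z$, with $(z,h)$ in the exact hull and $|h-h'|\le6e_l$. Doing this for all units changes $z^{(l+1)}$ by at most $6\Lambda e_l=e_{l+1}-\gamma$. This proves the claim.

If \lpo{} succeeds, then all margins on $R'_L$ with input in $B(x,r)$ are at least $-e_L>-\theta$. The last sets then miss $B(x,r)$, so they pass.
\end{proof}

\begin{proof}[Proof of the running times in Theorems~\ref{thm:main} and~\ref{thm:inf}]
Scale so that $\eps=1$, and use Lemma~\ref{lem:rounded} in place of \lpo{}. All cells are then explicit.

For $1<p<\infty$, put $\zeta=\delta/(100K)$. Estimate $t=\|m\|$ to within $\zeta$, and discard the cell if the estimate exceeds $1-\delta+\zeta$. A discarded cell has $t>1-\delta$. Any other has $g=1-t\ge\delta/2$, so that $\zeta\le g/(50K)$. By Lemma~\ref{lem:progress}, a point of the cell with nearly minimal norm is close to $m$. We can therefore compute a point $x$ on a fixed rational grid with $\|x-m\|\le\zeta$. Choose a short rational $r$ with
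\[
 \frac{1-\|x\|}{2K}\le r\le\frac{1-\|x\|}{K},
\]
and apply Lemma~\ref{lem:rounded} to $(x,r)$. If it fails, $x$ satisfies (b). Otherwise the children are at distance at least
\[
 \frac r4-\zeta\ge\frac{g-\zeta}{8K}-\zeta\ge\frac g{10K}
\]
from $m$. The depth bound of Appendix~\ref{app:search} holds with $10K$ and $\delta/2$ in place of $K$ and $\delta$.

For $p=\infty$, call Lemma~\ref{lem:rounded} with radius $\rho$ at a grid point of the starting cube within $\ell_\infty$ distance $\rho/8$ of $m$. The covering sets are then at distance at least $\rho/8$ from $m$, and the depth is at most $64T$.

In both cases the bit lengths of the centres and radii do not grow with the depth. Each cell is an intersection of $O(T)$ explicit sets of polynomial size, and there are $(2N)^{O(T)}$ cells.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A family of $K$-tight networks}

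We use invertible linear coordinates $y=Gx$ such that
\begin{equation}\label{eq:coords}
 \|y\|_\infty\le\|x\|_p\le\|y\|_s ,
\end{equation}
where $s=\infty$ if $p=\infty$. For $p\ge2$ take $G=I$. For $1<p<2$, pad the dimension by at most a constant factor to a power of two $d$ for which $d^{1/q}$ is an integer. Take $G=d^{-1/q}H$, where $H$ is a Hadamard matrix. The rows of $G$ have unit $\ell_q$ norm, which gives the first inequality. The second follows from $\|x\|_p\le d^{1/p-1/2}\|x\|_2=\|y\|_2$.

Let $V\ge0$ be a formula built with $\min$ and $\max$ from constants and leaves of the form $\pm y_i+\text{const}$, with $i\ne0$. Put
\begin{equation}\label{eq:f}
 f=1-y_0+(K-1)V(y).
\end{equation}
This is a max network of size polynomial in the formula and in $d$. We use $\min(a,b)=-\max(-a,-b)$, and pass values through layers as $\max(a,a)$.

On $B(x,r)$ each $y_i$ varies by at most $r$. By induction, the interval bounds of every unit lie within $r$ of its value at $x$. So the interval lower bound on $f$ is at least $f(x)-Kr$, and $\elp(x)\ge f(x)/K$. If $f(x)\ge0$, raising $y_0$ by more than $f(x)$ makes $f$ negative, so $\eps^*(x)\le f(x)$ by \eqref{eq:coords}. If $f(x)<0$, then $\eps^*(x)=0$. Hence $\eps^*\le K\elp$ everywhere.

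Below, $\Phi$ is a 3-CNF formula on $\nu$ variables with at least one clause, and $C$ ranges over its clauses.

\subsection{Part (i)}

Put $\tau=8\delta/(K-1)$ and $k=\lfloor2\delta/\tau^s\rfloor$. Since $\tau\le16\delta/K$ and $E\ge16^s$, we have $k\ge E/16^s\ge1$. Split the variables into $k$ blocks of size at most $\lceil\nu/k\rceil$. Introduce a coordinate $y_{c,v}$ for each block $c$ and each assignment $v$ to that block. For a literal $\ell$ whose variable lies in block $c$, let
\[
 Y_\ell=\max\{y_{c,v}:\ v\text{ makes }\ell\text{ true}\}.
\]
In \eqref{eq:f} take
\[
 V=\max\Bigl\{0,\ \max_C\min_{\ell\in C}(\tau-Y_\ell),\ \max_\ell\min(Y_\ell,Y_{\neg\ell})\Bigr\}.
\]

Suppose $\Phi$ is satisfiable. Set $y_0=1$, set the $k$ coordinates that describe a satisfying assignment to $\tau$, and set the rest to $0$. Then $V=0$ and $f=0$, and any increase of $y_0$ makes $f$ negative. By \eqref{eq:coords},
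\[
 \eps^*(0)\le(1+k\tau^s)^{1/s}\le1+\delta .
\]

Suppose $\Phi$ is unsatisfiable. If $V(y)<\tau/2$, then every clause contains a literal with $Y_\ell>\tau/2$, and no two complementary literals have this property. These literals would satisfy $\Phi$. So $V\ge\tau/2$ everywhere, and $f<0$ forces $y_0>1+4\delta$. Hence $\eps^*(0)\ge1+4\delta$.

Since $(1-\delta)(1+4\delta)\ge1+2\delta$, the assumed output decides $\Phi$. The network can be written down in time $O((\nu2^{\nu/k})^{C_0})$ for an absolute constant $C_0$. An algorithm with running time $O(n^{\alpha E})$ would then decide 3-SAT in time
\[
 \mathrm{poly}(\nu)\bigl(2^{C_0\nu/k}+2^{C_0\alpha16^s\nu}\bigr).
\]
This contradicts ETH if $\alpha<\lambda/(C_016^s)$ and $E>E_0:=C_016^s/\lambda$.

For $E\le E_0$, the same choice of $\alpha$ gives $\alpha E<1$. The algorithm then cannot read all weights of a large network. But it must: for the $K$-tight margin $1-x_0$, changing any unread zero weight on another input coordinate to a sufficiently large constant preserves $K$-tightness, because \lpo{} is exact on affine margins, and at least halves $\eps^*(0)$. \qed

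\subsection{Parts (ii) and (iii)}

Use $y=x$, with coordinates $y_0,\dots,y_\nu$. Write $\ell(y)=y_i$ for the $i$th positive literal and $\ell(y)=-y_i$ for its negation. Put
\[
 V(y)=\max\Bigl\{0,\ \max_C\min_{\ell\in C}(1-\ell(y))\Bigr\}.
\]
Then $V(0)=1$, and $V=0$ at each satisfying assignment in $\{\pm1\}^\nu$. If $V(y)<1$, the signs of $y$ satisfy $\Phi$. So $V\ge1$ everywhere when $\Phi$ is unsatisfiable.

For (ii), use \eqref{eq:f}. Interval bounds give $V\ge0$, so $\elp(0)\ge1$. If $a$ is a satisfying assignment, then $(1,a)$ lies in the closure of $\A$, and $\eps^*(0)=1$. If there is none, then $f\ge K-y_0$ with equality on the $y_0$-axis, and $\eps^*(0)=K$.

For (iii), use
\[
 f=\min\bigl\{K-y_0,\ \max\{1-y_0,\ V(\nu y/\eta)-\tfrac12\}\bigr\}.
\]
Interval bounds certify radius $1$ at the origin, and $\eps^*(0)\le K$. If $a$ is a satisfying assignment, then $(1,\eta a/\nu)$ lies in the closure of $\A$ and has norm at most $1+\eta$. If there is none, then $\A=\{y_0>K\}$. \qed

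\subsection{Networks with ReLUs only}

Let $\tau_0=\tau/2$ in part (i) and $\tau_0=1$ in part (ii). Put $h=\tau_0/M$ for a fixed integer $M$. For each $j=0,\dots,M-1$, make a copy of the formula $V$ with the following replacements:
\begin{itemize}
\item a leaf or constant $a$ becomes $1-\mathrm{ReLU}(1-\mathrm{ReLU}(a/h-j))$;
\item $\min(a,b)$ becomes $\mathrm{ReLU}(a+b-1)$;
\item $\max(a,b)$ becomes $1-\mathrm{ReLU}(1-a-b)$.
\end{itemize}
By induction on the formula, copy $j$ takes values in $[0,1]$, equals $0$ when $V\le jh$, and equals $1$ when $V\ge(j+1)h$. Let $\widetilde V$ be $h$ times the sum of the copies. Then $\widetilde V=0$ where $V=0$, $\widetilde V=\tau_0$ where $V\ge\tau_0$, and $|\widetilde V-\min(V,\tau_0)|\le h$. So both reductions work with $\widetilde V$ in \eqref{eq:f}. We carry $y_0$ through the layers as $\mathrm{ReLU}(y_0)-\mathrm{ReLU}(-y_0)$, for which interval bounds are exact.

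Interval bounds are exact for each of the three monotone replacements. The interval lower bound for $\widetilde V$ on $B(x,r)$ is therefore at least its value with every nonconstant leaf lowered by $r$. That value is at least $\widetilde V(y)-r-2h$. It follows that $\eps^*\le K\elp+2Kh$ everywhere, and $2Kh\le\eta$ once $M$ is large enough. \qed

\end{document}
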